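\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\alg}{\textsf{BlockPeel}}
\newcommand{\Test}{\textsf{Test}}
\newcommand{\Fit}{\textsf{Fit}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\epsilon}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\clip}{clip}

\title{Learning Noisy-OR Networks in Polynomial Time:\\ High Order Tensors with Overlapping Block Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a noisy-OR network means recovering its hidden causes, its graph and its weights from samples of the observed layer. Earlier polynomial time guarantees require bounded fan-in, four observed variables with a single common parent, or random weights, and in the last case their error does not vanish with more data. We give an algorithm that recovers the graph exactly and the parameters to any accuracy. For non-degenerate parameters, it runs in polynomial time whenever each cause has at least logarithmically many children and shares at most, say, $99\%$ of them with any other single cause. The graph is otherwise arbitrary, and the causes may far outnumber the observed variables. The method treats a mutual information tensor of logarithmic order as a low rank tensor plus a block sparse perturbation, and alternates between fitting and thresholding. For sparse random graphs it needs nearly quadratically many samples.
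\end{abstract}

\section{Introduction}
In this paper, we learn two-layer noisy-OR networks whose structure is unknown. Such a network has independent hidden causes $h_j\sim\mathrm{Bernoulli}(\pi_j)$, $j\in[m]$. Given $h$, the observed bits $x_1,\dots,x_n$ are independent, with
\begin{equation}\label{eq:model}
\Pr[x_i=0\mid h]=(1-\ell_i)\prod_{j=1}^m(1-F_{ij})^{h_j}.
\end{equation}
Here $F_{ij}$ is the probability that cause $j$ switches on $x_i$, and $\ell_i$ is a leak probability. We call the set of children $A_j=\{i:F_{ij}>0\}$ the \emph{block} of cause $j$. From independent samples of $x$, we wish to recover $m$, the blocks and all the parameters.

Halpern and Sontag~\cite[Section 5]{HS13} pose provable learning of both structure and parameters as an open problem. Solutions are known for three restricted families: networks of bounded fan-in~\cite{KM98}, quartet-learnable networks~\cite{JHS13}, and networks with random weights and $m\le n$~\cite{AGMR17}. The last of these works decomposes the third order pointwise mutual information (PMI) tensor. Since \eqref{eq:model} is non-linear, this tensor has low rank only up to a systematic error, which limits the accuracy however many samples are available. Its authors also ask whether the sample complexity can be made subcubic.

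We approach the problem through the robust tensor decomposition of Anandkumar, Jain, Shi and Niranjan~\cite{AJSN16}. They study perturbations supported on a union of cubes, and show that overlaps between the cubes harm a tensor much less than a matrix. They then remove the perturbation by alternating low rank fitting with hard thresholding, while controlling the error entrywise. The systematic error of the order-$k$ PMI tensor has exactly this kind of support, namely $\bigcup_jA_j^k$. At order $k=O(\log m)$, even very large overlaps become harmless. Two obstacles appear at this order: the tensor has $n^{\Theta(\log m)}$ entries, and the perturbation can exceed the low rank part and cancel it.

\subsection{Summary of Results}
Throughout, the priors lie in $[\rho,1/2]$, the non-zero weights lie in $[f,1-f]$, and each observed bit is zero with probability at least $f$, where $f>0$ is a constant.

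\paragraph{Proposed method: }Our algorithm, \alg, works in stages of decreasing block size. Each stage subtracts the contribution of the larger blocks, thresholds the residual to locate new blocks, and fits their parameters. It reads only polynomially many entries of the tensor.

\paragraph{Guaranteed recovery: }Fix any $\eta<1$. Suppose that $|A_j\cap A_l|\le\eta|A_j|$ for all $j\ne l$, and that every block has at least $C_{f,\eta}\log(2m)$ elements. We prove that \alg\ recovers $m$ and the graph exactly, and all parameters to accuracy $\eps$, in time $\mathrm{poly}(n,1/\rho,1/\eps)$. We need no randomness in the network, no rank condition and no bound on the fan-in. Priors and block sizes may differ widely between causes. See Theorem~\ref{thm:main} and Corollary~\ref{cor:overlap}. To our knowledge, this is the first polynomial time guarantee under pairwise separation of the causes.

\paragraph{Improvement over third order methods: }Consider a random graph of density $p=o(1)$ with priors of order $1/m$. Our method needs $m^2n^{o(1)}/\eps^2$ samples for entrywise error $\eps$ (Corollary~\ref{cor:random}). For sparse graphs with weights bounded away from zero, this removes the error floor of~\cite{AGMR17} and answers the question about subcubic sample complexity. It also allows $m$ to be any polynomial in $n$.

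\paragraph{Overview of techniques: }The proof has three steps. \emph{(i)} We condition the PMI tensor on some further variables being zero, which damps the perturbation. We show that if \emph{any} set of variables is split at random, in a fixed ratio, into tensor indices and conditioning variables, then usually every cause contributes a non-negative amount. Thresholding then reads off the support correctly. \emph{(ii)} Once the large blocks are subtracted, we subsample the variables so that each remaining block keeps about $O(k)$ of them. The residual is then supported on polynomially many index sets, and we can grow these sets a few elements at a time. \emph{(iii)} On an index set that lies in only one block, the tensor is a rank one term plus its own perturbation. We estimate the two alternately and prove contraction in the $\ell_\infty$ norm. This fit uses the original tensor, so errors do not accumulate across stages.

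\subsection{Applications}
\paragraph{Diagnostic networks: }The standard example of \eqref{eq:model} is the QMR-DT network of diseases and symptoms~\cite{Shwe91}. Related diseases may share most of their symptoms. Our condition allows this, and even allows every small group of symptoms to have several explanations.

\paragraph{Learning from grossly corrupted samples: }We use the data only through entrywise estimates of probabilities. As a result, the guarantee persists when an adversary replaces an inverse polynomial fraction of the samples (Lemma~\ref{lem:sample}).

\subsection{Related Work}
\paragraph{Combinatorial methods: }Kearns and Mansour~\cite{KM98} recover networks with equal priors and restricted weights, in time exponential in the fan-in. Halpern and Sontag~\cite{HS13} learn the parameters when the graph is known. Jernite, Halpern and Sontag~\cite{JHS13} also learn the graph, provided each cause has four children with no other common parent once previously learned causes are subtracted. From~\cite{HS13,JHS13} we take the use of tuples with a single common parent, the subtraction of learned causes, and conditioning on absent symptoms.

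\paragraph{Tensor methods: }The closest work is that of Arora, Ge, Ma and Risteski~\cite{AGMR17}, who introduced the PMI tensor for this problem together with its series expansion. For random weights of density $p\le1/3$ and equal priors $\rho$, they obtain relative $\ell_2$ error $\tilde O(\rho\sqrt{pm})$ in each column. Set families are recovered from fixed order intersection tensors in~\cite{ADMPSV18,KRRA21}, under smoothing or rank conditions. Our use of block supports, stagewise thresholding and entrywise contraction comes from~\cite{AJSN16}, which builds on~\cite{NNSAJ14}. We do not invoke its theorems, since our components are neither orthogonal nor spread out.

\paragraph{Searching for hidden sets: }Growing sets level by level under a threshold is the Apriori method~\cite{AS94}, and our subsampling is in the spirit of color-coding~\cite{AYZ95}. Tuples that identify one of several overlapping sets are also used in dictionary learning~\cite{AGM14}.

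\paragraph{Identifiability: }Uniqueness of the parameters in related models is studied in~\cite{GKMSS24,LX26}. These works do not give polynomial time learning algorithms.

\section{Proposed Algorithm}\label{sec:algo}
\paragraph{Notations: }We write $S+i=S\cup\{i\}$ and $S-i=S\setminus\{i\}$, whether or not $i\in S$. Let $\theta_j=\pi_j/(1-\pi_j)$ and $q_{ij}=1-F_{ij}$. For $U\subseteq[n]$, put $q_j(U)=\prod_{i\in U}q_{ij}$ and $F_j(U)=\prod_{i\in U}F_{ij}$. Running times count real arithmetic operations, including $\exp$ and $\log$.

\paragraph{Tensor preliminaries: }The probability that $x$ vanishes on $U$ is
\begin{equation}\label{eq:Z}
Z(U)=\prod_{i\in U}(1-\ell_i)\prod_{j=1}^m(1-\pi_j)\bigl(1+\theta_jq_j(U)\bigr).
\end{equation}
For disjoint $S,R\subseteq[n]$ with $|S|\ge2$, define the conditional PMI tensor by
\[
T(S|R)=\sum_{U\subseteq S}(-1)^{|U|}\log Z(U\cup R).
\]
The tensor of~\cite{AGMR17} is the case $|S|=3$, $R=\emptyset$. Constants and leaks cancel in the alternating sum, so
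\begin{equation}\label{eq:sum}
T=\sum_{j=1}^mT_j,\qquad T_j(S|R)=\sum_{U\subseteq S}(-1)^{|U|}\log\bigl(1+\theta_jq_j(U\cup R)\bigr).
\end{equation}
If $i\in S\setminus A_j$, the terms $U-i$ and $U+i$ cancel. Hence $T_j(S|R)=0$ unless $S\subseteq A_j$.

Let $\sigma_j(S|R)=2^{|S|}\theta_jq_j(R)$, and suppose that $S\subseteq A_j$ and $\sigma_j(S|R)\le1/2$. Expand the logarithm and use $\sum_{U\subseteq S}(-1)^{|U|}q_j(U)^s=\prod_{i\in S}(1-q_{ij}^s)$. This gives a rank one term and a perturbation on the same block:
\begin{equation}\label{eq:expand}
T_j(S|R)=\theta_jF_j(S)q_j(R)\Bigl(1+\sum_{s\ge2}(-1)^{s-1}\gamma_s\Bigr),\qquad
\gamma_s=\frac{(\theta_jq_j(R))^{s-1}}{s}\prod_{i\in S}\bigl(1+q_{ij}+\dots+q_{ij}^{s-1}\bigr).
\end{equation}
Since $s\le2^{s-1}$, we have
\begin{equation}\label{eq:gamma}
0\le\gamma_s\le(\theta_jq_j(R))^{s-1}s^{|S|-1}\le\bigl(\sigma_j(S|R)/2\bigr)^{s-1},\qquad\sum_{s\ge2}\gamma_s\le\frac13 .
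\end{equation}

\paragraph{\alg\ method: }The input consists of $N$ samples, a failure probability $\delta$, and the numbers $f,\rho,k$ from the conditions in Section~\ref{sec:theory}. Set
\begin{equation}\label{eq:params}
c=\lceil128f^{-5}\rceil,\quad v=ck,\quad\tau=\tfrac13\rho f^{v+1},\quad M=\frac{n}{\rho f^2},\quad K=(10Me^{8v})^c,\quad L=\Bigl\lceil C_0\Bigl(k+\log\frac n{\rho\delta}\Bigr)\Bigr\rceil,
\end{equation}
where $C_0$ is large enough in terms of $f$. A pair $(S|R)$ is \emph{admissible} if $2\le|S|\le2k+1$ and $|S|+|R|\le v+1$. Only admissible entries are used. Let $\wh Z(U)$ be the larger of $f^{v+1}$ and the fraction of samples that vanish on $U$. Define $\wh T$ from $\wh Z$ as $T$ is defined from $Z$. Hard thresholding of a fiber gives the \emph{closure}
\[
\cl(S|R)=S\cup\bigl\{i\notin S:\ \wh T(S+i\,|\,R-i)\ge\tau\bigr\}.
\]

A single cause with block $B$ is described by a vector $w$, where $w_0=\log\theta$ and $w_i=\log(F_i/q_i)$ for $i\in B$. We restrict $w$ to the box
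\[
\Omega_B=[\log\rho,\,0]\times\Bigl[-\log\tfrac{1-f}f,\ \log\tfrac{1-f}f\Bigr]^B,
\]
and $\clip$ projects a coordinate onto its interval. Let $T_w$ be the term in \eqref{eq:sum} for such a cause. Its perturbation, on the logarithmic scale, is
\[
G_w(S|R)=\log T_w(S|R)-\log\bigl(\theta F(S)q(R)\bigr).
\]
The method is given in Algorithm~\ref{alg:main}. It checks candidate blocks with Procedure~\ref{proc:test} and estimates their parameters with Procedure~\ref{proc:fit}.

\begin{algorithm}[t]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\Bc\leftarrow\emptyset$.
\FOR{stage $d=2^{\lceil\log_2n\rceil},\dots,4,2,1$}
\STATE Define the residual $\wh E=\wh T-\sum_{B\in\Bc,\,|B|>2d}T_{\wh w(B)}$. Its entries are computed on demand.
\FOR{round $1$ to $L$}
\STATE Put each $i\in[n]$ into $Y$ independently with probability $p_d=\min(1,4v/d)$.
\STATE $\Lc_2\leftarrow$ all subsets of $Y$ of size $2c$.
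\FOR{$t=3$ to $k$}
\STATE $\Lc_t\leftarrow$ all $V\subseteq Y$ of size $ct$ that contain a member of $\Lc_{t-1}$ and can be partitioned into $c$ parts of size $t$, each part $S$ satisfying $\wh E(S\,|\,V\setminus S)\ge\tau$.
\STATE If $|\Lc_t|>K$, abandon this round.
\ENDFOR
\FOR{each $V\in\Lc_k$ and each $S\subseteq V$ of size $k$}
\STATE Propose $B=\cl(S\,|\,V\setminus S)$. If $B\notin\Bc$ and $\Test(B)$ accepts, add $B$ to $\Bc$ and set $\wh w(B)=\Fit(B)$.
\ENDFOR
\ENDFOR
\ENDFOR
\STATE {\bf Return} $\Bc$, the parameters $\wh\pi,\wh F$ given by $\wh w$, and $\wh\ell_i=\max\bigl(0,\,1-\wh Z(\{i\})/\prod_j(1-\wh\pi_j\wh F_{ij})\bigr)$.
\end{algorithmic}
\end{algorithm}

\floatname{algorithm}{Procedure}
\setcounter{algorithm}{0}
\begin{algorithm}[t]
\caption{$\Test(B)$: deciding whether $B$ is a block}\label{proc:test}
\begin{algorithmic}[1]
\STATE If $|B|<v$, reject.
\STATE Draw $L$ independent uniform pairs of disjoint sets $S,R\subseteq B$ with $|S|=k$ and $|R|=v-k$.
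\STATE Accept if and only if $\cl(S|R)=B$ for more than half of the pairs.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Fit(B)$: alternating estimation of one cause}\label{proc:fit}
\begin{algorithmic}[1]
\FOR{trial $1$ to $L$}
\STATE Draw uniform disjoint $S,R\subseteq B$ with $|S|=2k$ and $|R|=v-2k$. Start from any $w\in\Omega_B$.
\FOR{$\lceil\log_2(N\log\frac1{\rho f^2})\rceil$ iterations}
\STATE Remove the estimated perturbation: $X\leftarrow\log\max(\wh T,\tau)-G_w$, on the entries used below.
\STATE $w_i\leftarrow\clip\bigl(X(S+i\,|\,R-i)-X(S-i\,|\,R+i)\bigr)$ for all $i\in B$.
\STATE $w_0\leftarrow\clip\bigl(X(S|R)-\log F(S)-\log q(R)\bigr)$, with $F,q$ given by the new $w_i$.
\ENDFOR
\ENDFOR
\STATE {\bf Return} the coordinatewise median of the $L$ final vectors.
\end{algorithmic}
\end{algorithm}

\paragraph{Computational complexity: }An entry of $\wh T$ needs at most $2^{2k+1}$ empirical frequencies. Each list $\Lc_t$ is selected from at most $(K+n^{2c})n^c$ sets, and each set has at most $c^v$ partitions. Each of the two procedures is called at most
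\begin{equation}\label{eq:Q}
Q=(\log_2n+2)\,LK\,2^v
\end{equation}
times. The running time is therefore polynomial in $N,n,1/\rho,2^k$ and $\log(1/\delta)$, with a degree that depends only on $f$. In particular, there is no factor $n^k$.

\section{Theoretical Guarantees}\label{sec:theory}
Noisy-OR networks are not identifiable in general~\cite{KM98}, so some conditions are needed. Our first condition concerns the parameters. Fix a constant $f\in(0,1/2]$.

\medskip
\textbf{(P)} For all $j$, we have $\rho\le\pi_j\le1/2$, and $f\le F_{ij}\le1-f$ for $i\in A_j$. For all $i$, we have $\Pr[x_i=0]\ge f$.
\medskip

The second condition concerns the graph. We say that $S$ \emph{isolates} $j$ if $A_j$ is the only block that contains $S$, that is, $S\subseteq A_j$ and $S\not\subseteq A_l$ for all $l\neq j$. Let $k\ge3$ be an integer, which may grow with the network.

\medskip
\textbf{(B)} For all $j$, we have $|A_j|\ge ck$, and at least $9/10$ of the $k$-subsets of $A_j$ isolate $j$.
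\medskip

Let $\Delta$ be the fan-in, that is, the largest number of blocks containing one variable. Let $D$ be the same maximum when we count only blocks of size greater than $2\min_j|A_j|$. Thus $D=0$ if the block sizes are within a factor of two. Lemma~\ref{lem:load} shows that $D\le\Delta\le1/(\rho f^2)$ in all cases.

\begin{theorem}[Recovery of graph and parameters]\label{thm:main}
There is a constant $C$, depending only on $f$, with the following property. Let the network satisfy (P) and (B), let $\eps,\delta\in(0,1)$, and let
\[
N\ge\frac{C^k}{\rho^2}\Bigl(\frac1{\eps^2}+D^2\Bigr)\log\frac n\delta .
\]
With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns $\Bc=\{A_1,\dots,A_m\}$, and for all $i,j$,
\[
|\wh F_{ij}-F_{ij}|\le\eps,\qquad|\wh\pi_j-\pi_j|\le\eps\pi_j,\qquad|\wh\ell_i-\ell_i|\le\eps .
\]
Its running time is polynomial in $N$ and $n$, with a degree that depends only on $f$.
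\end{theorem}

The proof is in Appendix~\ref{app:main}. Pairwise separation implies the isolation property in (B) at logarithmic order.

\begin{corollary}[Polynomial time under pairwise separation]\label{cor:overlap}
Assume (P), and let $|A_j\cap A_l|\le\eta|A_j|$ for all $j\ne l$, where $0<\eta<1$. Put
\[
k=\max\Bigl\{3,\ 1+\Bigl\lceil\frac{\log(10\Delta)}{\log(1/\eta)}\Bigr\rceil\Bigr\},
\]
and suppose that every block has at least $ck$ elements. Then (B) holds. For fixed $f$ and $\eta$, the network is therefore learned with $\mathrm{poly}(1/\rho)\,\eps^{-2}\log(n/\delta)$ samples, in time $\mathrm{poly}(n,1/\rho,1/\eps,\log(1/\delta))$.
\end{corollary}

Here $\Delta$ may be replaced by an upper bound, such as $1/(\rho f^2)$ or $m$, and the running time remains polynomial.

\paragraph{Comparison with earlier methods: }Let the observed variables be the $n=2^r$ points of $\mathbb F_2^r$, and let the blocks be the $m=2(n-1)$ affine hyperplanes. Take priors $1/n$, no leaks, and arbitrary weights in $[1/4,3/4]$. For large $r$, Corollary~\ref{cor:overlap} applies with $f=1/4$ and $\eta=1/2$. None of the earlier guarantees does. The fan-in is $n-1$, which excludes~\cite{KM98}. Any $r-1$ variables have at least three common parents, which excludes~\cite{JHS13} and its analogue for tuples of any constant size. The graph is deterministic and $m>n$, which excludes~\cite{AGMR17}.

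\paragraph{Simplifications for random graphs: }In a random graph the overlap is of the order of the density, and the block sizes are nearly equal.

\begin{corollary}[Sample complexity for random graphs]\label{cor:random}
Let each edge be present independently with probability $p\le1/3$, where $pn\ge\log^2n$ and $m\le n^{O(1)}$. With probability $1-o(1)$ over the graph, for all parameters satisfying (P), the conclusion of Theorem~\ref{thm:main} holds with $N=\kappa\rho^{-2}\eps^{-2}\log(n/\delta)$, where
\[
\kappa=\begin{cases}n^{O(1)}&\text{in all cases},\\ n^{o(1)}&\text{if }p=o(1),\\ O(1)&\text{if }n^{\alpha-1}\le p\le n^{-\alpha}\text{ for a constant }\alpha>0.\end{cases}
\]
\end{corollary}

The regime emphasized in~\cite{AGMR17} has $m\le n$, no leaks, and priors of order $1/m$. There $\Pr[x_i=0]=\Omega(1)$ holds automatically, and $n^{2+o(1)}/\eps^2$ samples suffice when $p=o(1)$.

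\paragraph{Tightness and scope: }The dependence on $\rho$ and $\eps$ cannot be improved in general, and isolation cannot simply be dropped.

\begin{prop}\label{prop:lower}
Let $f\le1/4$. (a) For $\eps\le1/12$, estimating the weights to accuracy $\eps$ with probability $2/3$, for all networks satisfying (P), (B) and $D=0$, requires $\Omega(4^{-ck}\rho^{-2}\eps^{-2})$ samples. (b) There are networks satisfying (P), with arbitrarily large blocks, whose weights are not determined by the law of $x$, even up to relabeling the causes.
\end{prop}

For constant $k$ and $D=0$, the sample bound of Theorem~\ref{thm:main} is thus optimal up to its logarithmic factor. Our conditions do not include every case treated earlier. The method of~\cite{JHS13} allows blocks with only four elements, and~\cite{AGMR17} needs the non-zero weights to be bounded below only on average. For constant density $p$, our sample bound is polynomial but need not be subcubic.

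\subsection{Analysis of Procedure~\ref{proc:fit}}
We first record a consequence of (P), \eqref{eq:expand} and \eqref{eq:gamma}. For an admissible pair,
\begin{equation}\label{eq:gap}
S\subseteq A_j\ \text{ and }\ \sigma_j(S|R)\le\tfrac12\quad\Longrightarrow\quad T_j(S|R)\ge\tfrac23\theta_jf^{v+1}\ge2\tau .
\end{equation}
We work on the following event, whose probability is bounded in Lemma~\ref{lem:sample}. Here $1/N\le\xi\le\tau/4$.
\begin{equation}\label{eq:event}
|\wh T(S|R)-T(S|R)|\le\xi\qquad\text{for all admissible }(S|R).
\end{equation}

\begin{theorem}[Removal of the systematic error]\label{thm:fit}
Assume (P), (B) and \eqref{eq:event}. Let $w^*$ be the true parameter vector of cause $j$. With probability at least $1-e^{-L/6}$, the output $\wh w$ of $\Fit(A_j)$ satisfies
\[
\|\wh w-w^*\|_\infty\le\eps_j:=\frac{15v\xi}{\theta_jf^{v+1}} .
\]
\end{theorem}

The error is proportional to $\xi$, so it vanishes as the sample grows. The reason is that conditioning on $R$ makes the perturbation insensitive to the parameters.

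\begin{lemma}\label{lem:lip}
Let $(S|R)$ be admissible, with $S,R\subseteq B$ and $|R|\ge v-2k-1$. Then $\sigma(S|R)\le1/2$ for every cause $w\in\Omega_B$, and
\[
|G_w(S|R)-G_{w'}(S|R)|\le\frac{\|w-w'\|_\infty}{2(2v+1)}\qquad\text{for all }w,w'\in\Omega_B .
\]
\end{lemma}
\begin{proof}
On $\Omega_B$ we have $\sigma(S|R)\le\sigma_0:=2^{2k+1}(1-f)^{v-2k-1}\le4\cdot16^ke^{-fck}$. By \eqref{eq:params}, $c\ge4096$ and $fc\ge\sqrt c$. Hence
\[
12v^2\sigma_0\le48c^2k^2\,16^ke^{-fck}\le\bigl(64c^2e^{-\sqrt c}\bigr)^k\le1 .
\]
In particular, \eqref{eq:expand} applies, and $G_w=\log(1+\sum_{s\ge2}(-1)^{s-1}\gamma_s)$.

Each $\gamma_s$ depends on at most $v+2$ coordinates of $w$. Since $|\partial\log q_i/\partial w_i|\le1$, each partial derivative of $\log\gamma_s$ is at most $s-1$ in absolute value. By \eqref{eq:gamma},
\[
\|\nabla_wG_w\|_1\le\frac32(v+2)\sum_{s\ge2}(s-1)(\sigma_0/2)^{s-1}\le2(v+2)\sigma_0\le\frac{v+2}{6v^2}\le\frac1{2(2v+1)} .
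\]
The claim follows because $\Omega_B$ is convex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
Consider one trial, and split $S$ at random into two halves. Each half is a uniform $k$-subset of $A_j$, so both isolate $j$ with probability at least $0.8$. Assume that they do.

Each set $S$, $S+i$ or $S-i$ used in the trial contains one of the halves, so it isolates $j$. Thus $T=T_j$ on every entry used. Lemma~\ref{lem:lip} and \eqref{eq:gap} apply to these entries. Therefore $\wh T>\tau$ on them, and
\[
|\log\wh T-\log T|\le2\xi/T\le a:=3\xi/(\theta_jf^{v+1}).
\]
Let $b=\|w-w^*\|_\infty$ at the start of an iteration. By Lemma~\ref{lem:lip}, every entry $(S'|R')$ used satisfies
\[
\bigl|X(S'|R')-\log\bigl(\theta_jF_j(S')q_j(R')\bigr)\bigr|\le a':=a+\frac b{2(2v+1)} .
\]
The rank one terms at $(S+i\,|\,R-i)$ and $(S-i\,|\,R+i)$ have ratio $F_{ij}/q_{ij}$. Clipping does not increase the error, since $w^*\in\Omega_{A_j}$. So each new $w_i$ has error at most $2a'$. Both $\log F_i$ and $\log q_i$ are $1$-Lipschitz in $w_i$, so the new $w_0$ has error at most $(2v+1)a'$.

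The new error is thus at most $(2v+1)a+b/2$. The initial error is at most $\log\frac1{\rho f^2}$, so the final error is at most $(4v+2)a+1/N\le5va=\eps_j$.

By Hoeffding's inequality, more than half of the trials reach this accuracy with probability at least $1-e^{-2(0.3)^2L}\ge1-e^{-L/6}$. The coordinatewise median then reaches it too.
\end{proof}

\section{Conclusion}
We showed that noisy-OR networks with non-degenerate parameters and pairwise separated blocks of at least logarithmic size can be learned in polynomial time. A high tensor order makes the blocks nearly disjoint, and their sparsity keeps the tensor searchable. The result is theoretical: we have not optimized the constants, and the degree of the polynomial is large. Three directions remain open: (1) very weak edges, (2) causes that have the same children and differ only in their weights, and (3) a running time whose degree does not depend on $f$.

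\begin{thebibliography}{99}
\bibitem{AS94} R. Agrawal and R. Srikant. Fast algorithms for mining association rules. In \emph{VLDB}, 1994.
\bibitem{AYZ95} N. Alon, R. Yuster and U. Zwick. Color-coding. \emph{Journal of the ACM}, 42(4), 1995.
\bibitem{AJSN16} A. Anandkumar, P. Jain, Y. Shi and U. N. Niranjan. Tensor vs matrix methods: robust tensor decomposition under block sparse perturbations. In \emph{AISTATS}, 2016. arXiv:1510.04747.
\bibitem{ADMPSV18} N. Anari, C. Daskalakis, W. Maass, C. H. Papadimitriou, A. Saberi and S. Vempala. Smoothed analysis of discrete tensor decomposition and assemblies of neurons. In \emph{NeurIPS}, 2018. arXiv:1810.11896.
\bibitem{AGMR17} S. Arora, R. Ge, T. Ma and A. Risteski. Provable learning of noisy-or networks. In \emph{STOC}, 2017. arXiv:1612.08795.
\bibitem{AGM14} S. Arora, R. Ge and A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. In \emph{COLT}, 2014.
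\bibitem{GKMSS24} S. L. Gordon, M. Kant, E. Ma, L. J. Schulman and A. Staicu. Identifiability of product of experts models. arXiv:2310.09397, 2023.
\bibitem{HS13} Y. Halpern and D. Sontag. Unsupervised learning of noisy-or Bayesian networks. In \emph{UAI}, 2013. arXiv:1309.6834.
\bibitem{JHS13} Y. Jernite, Y. Halpern and D. Sontag. Discovering hidden variables in noisy-or networks using quartet tests. In \emph{NIPS}, 2013.
\bibitem{KM98} M. Kearns and Y. Mansour. Exact inference of hidden structure from sample data in noisy-OR networks. In \emph{UAI}, 1998. arXiv:1301.7391.
\bibitem{KRRA21} B. Kivva, G. Rajendran, P. Ravikumar and B. Aragam. Learning latent causal graphs via mixture oracles. In \emph{NeurIPS}, 2021. arXiv:2106.15563.
\bibitem{LX26} M. Lin and G. Xu. Characterizing identifiability in Boolean factor models. arXiv:2610.02682, 2026.
\bibitem{NNSAJ14} P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain. Non-convex robust PCA. In \emph{NIPS}, 2014.
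\bibitem{Shwe91} M. Shwe et al. Probabilistic diagnosis using a reformulation of the INTERNIST-1/QMR knowledge base. \emph{Methods of Information in Medicine}, 30(4), 1991.
\end{thebibliography}

\appendix
\section{Bounds for the conditional PMI tensor}
This appendix uses only condition (P).

\begin{lemma}[Total prior at a variable]\label{lem:load}
For every $i$ we have $\sum_{j:i\in A_j}\theta_j\le f^{-2}$. Hence $\Delta\le1/(\rho f^2)$, and there are at most $M$ causes with non-empty blocks. Moreover, $Z(U)\ge f^{|U|}$ for every $U$.
\end{lemma}
\begin{proof}
We have $f\le\Pr[x_i=0]\le\prod_j(1-\pi_jF_{ij})\le\exp(-f\sum_{j:i\in A_j}\pi_j)$. The first claim follows from $\theta_j\le2\pi_j$ and $\log(1/f)\le1/(ef)$. The two counts follow from $\theta_j\ge\rho$.

For $a,b\in[0,1]$,
\[
(1-\pi+\pi ab)-(1-\pi+\pi a)(1-\pi+\pi b)=\pi(1-\pi)(1-a)(1-b)\ge0 .
\]
Applying this to each cause in \eqref{eq:Z} gives $Z(U)\ge\prod_{i\in U}Z(\{i\})\ge f^{|U|}$.
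\end{proof}

\begin{lemma}[Entrywise sampling error]\label{lem:sample}
Let $0<\xi\le1$ and $u=2^{-2k-2}\xi$. If $N\ge12f^{-v-1}u^{-2}\log(4(n+1)^{v+1}/\delta)$, then \eqref{eq:event} holds with probability at least $1-\delta/2$. This remains true if a fraction $uf^{v+1}/2$ of the samples is replaced arbitrarily.
\end{lemma}
\begin{proof}
There are at most $(n+1)^{v+1}$ sets $U$ with $|U|\le v+1$, and each has $Z(U)\ge f^{v+1}$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\delta/2$ all their empirical frequencies have relative error at most $u/2$. The replacement adds at most $u/2$. Taking the maximum with $f^{v+1}$ does not increase the error. Hence $|\log\wh Z(U)-\log Z(U)|\le2u$. An admissible entry is a signed sum of at most $2^{2k+1}$ such logarithms.
\end{proof}

The next bound rules out cancellation. Call a pair $(S|R)$ \emph{calm} if $\sigma_l(S|R)\le f/4$ for every $l$ with $S\subseteq A_l$. For a calm admissible pair, \eqref{eq:gap} shows that each cause whose block contains $S$ contributes at least $2\tau$. All other causes contribute zero.

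\begin{lemma}[Random splits are calm]\label{lem:calm}
Let $t\ge3$, let $V\subseteq[n]$ be any set of size $ct$, and let $S$ be a uniform $t$-subset of $V$. Then $(S\,|\,V\setminus S)$ is calm with probability at least $1-1/(2c)$.
\end{lemma}
\begin{proof}
Let $\beta_l=|A_l\cap V|/|V|$. A block with small $\beta_l$ rarely contains $S$, and a block with large $\beta_l$ is strongly damped by the conditioning. Precisely, $\Pr[S\subseteq A_l]\le\beta_l^t$, and when $S\subseteq A_l$,
\[
q_l(V\setminus S)\le(1-f)^{\beta_lct-t}\le2^te^{-fc\beta_l(t-1)} .
\]
Using $\beta e^{-fc\beta}\le1/(efc)$ and $t\ge3$, we get
\[
\Ex\bigl[\mathbf 1_{S\subseteq A_l}\,\sigma_l(S\,|\,V\setminus S)\bigr]\le4^t\theta_l\beta_l\bigl(\beta_le^{-fc\beta_l}\bigr)^{t-1}\le4\theta_l\beta_l\Bigl(\frac2{fc}\Bigr)^{t-1}\le\frac{16\theta_l\beta_l}{f^2c^2} .
\]
Averaging Lemma~\ref{lem:load} over $i\in V$ gives $\sum_l\theta_l\beta_l\le f^{-2}$. By Markov's inequality, the pair fails to be calm with probability at most $(4/f)\cdot16f^{-4}c^{-2}\le1/(2c)$.
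\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Assume (P) and (B), and set
\begin{equation}\label{eq:xi}
H=50\cdot2^kv^2f^{-v-1},\qquad\eps'=\frac{\eps f^2}7,\qquad\xi=\frac1H\min\Bigl\{\rho\eps',\ \frac\tau{4(1+D)}\Bigr\}.
\end{equation}
Since $v=ck$, the sample size in Theorem~\ref{thm:main} meets the requirement of Lemma~\ref{lem:sample} when $C$ is large enough in terms of $f$. Also $1/N\le\xi\le\tau/4$. From now on, fix a sample for which \eqref{eq:event} holds. All remaining probabilities refer to the random choices of the algorithm.

\begin{lemma}[Thresholding recovers the support]\label{lem:closure}
If $(S|R)$ is calm, with $|S|=k$ and $|R|=v-k$, then $\cl(S|R)=S\cup\bigcup_{l:S\subseteq A_l}A_l$.
\end{lemma}
\begin{proof}
Let $i\notin S$. If no block contains $S+i$, then $T(S+i\,|\,R-i)=0$. Every block $A_l$ that contains $S+i$ has
\[
\sigma_l(S+i\,|\,R-i)\le(2/f)\,\sigma_l(S|R)\le1/2 .
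\]
So if such a block exists, \eqref{eq:gap} gives $T(S+i\,|\,R-i)\ge2\tau$. By \eqref{eq:event}, thresholding $\wh T$ at $\tau$ separates the two cases.
\end{proof}

\begin{lemma}[Correctness of the test]\label{lem:test}
For any $B\subseteq[n]$, with probability at least $1-e^{-L/6}$, $\Test(B)$ accepts if and only if $B$ is a block.
\end{lemma}
\begin{proof}
Every block has at least $v$ elements, so assume $|B|\ge v$. By Lemma~\ref{lem:calm}, applied conditionally on $S\cup R$, each drawn pair is calm with probability at least $0.99$.

If $B=A_j$, then with probability at least $0.89$ the pair is calm and $S$ isolates $j$. In that case $\cl(S|R)=B$ by Lemma~\ref{lem:closure}.

Now suppose that $B$ is not a block. If the pair is calm and $\cl(S|R)=B$, then $B$ is the union of the blocks containing $S$, because $B\ne S$. There must be at least two of them. Hence $S$ lies in some block $A_j\subseteq B$ without isolating $j$. Given $S\subseteq A_j$, the set $S$ is uniform among the $k$-subsets of $A_j$. Therefore (B) gives
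\[
\sum_{j:A_j\subseteq B}\Pr[S\subseteq A_j,\ S\text{ does not isolate }j]\le\frac19\sum_{j:A_j\subseteq B}\Pr[S\text{ isolates }j]\le\frac19,
\]
since a set isolates at most one cause. So $\cl(S|R)=B$ has probability at most $1/9+0.01<0.2$. Hoeffding's inequality completes both cases.
\end{proof}

We say that stage $d$ \emph{starts correctly} if at its start $\Bc$ consists of true blocks, contains every block of size greater than $d$, and each stored parameter vector has the accuracy stated in Theorem~\ref{thm:fit}. Since $45v(v+1)\le50v^2$, the choices in \eqref{eq:xi} give
\begin{equation}\label{eq:ej}
3\cdot2^k(v+1)\,\theta_j\eps_j\le H\xi,\qquad\text{and hence}\qquad(v+1)\eps_j\le\eps'\le1 .
\end{equation}

\begin{lemma}[Accuracy of the residual]\label{lem:residual}
Suppose that stage $d$ starts correctly and $d\ge\min_j|A_j|$. Let $E=\sum_{l:|A_l|\le2d}T_l$. Then $|\wh E(S|R)-E(S|R)|\le\tau/4$ whenever $2\le|S|\le k$ and $|S|+|R|\le v$.
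\end{lemma}
\begin{proof}
The subtracted blocks are exactly those of size greater than $2d$. Let $A_j$ be one of them. If $S\not\subseteq A_j$, its true and estimated terms both vanish.

Otherwise, write each summand in \eqref{eq:sum} as $\pm\log(1+e^y)$, with $y=\log(\theta_jq_j(U\cup R))\le\log\theta_j$. The estimate of $y$ has error at most $(v+1)\eps_j\le1$. Between $y$ and its estimate, the derivative of $\log(1+e^y)$ is at most $3\theta_j$. There are at most $2^k$ summands, so by \eqref{eq:ej} the error in $T_j(S|R)$ is at most $H\xi$.

At most $D$ subtracted blocks contain $S$. The total error is thus at most $\xi+DH\xi\le\tau/4$.
\end{proof}

\begin{lemma}[Progress in each stage]\label{lem:search}
Suppose that stage $d$ starts correctly and $d/2<|A_j|\le d$. Then each round of the stage proposes $A_j$ with probability at least $1/2$, independently of the other rounds.
\end{lemma}
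\begin{proof}
The residual is fixed during the stage, so the proposals of a round depend only on its set $Y$. Lemma~\ref{lem:residual} applies.

\emph{The lists stay short.} Let $W$ be the number of subsets of $Y$ that lie in some block of size at most $2d$. Then
\[
\Ex W\le\sum_{l:|A_l|\le2d}\Ex\,2^{|Y\cap A_l|}\le M(1+p_d)^{2d}\le Me^{8v}.
\]
If $\wh E(S|R)\ge\tau$, then $E(S|R)\ne0$, so $S$ lies in such a block. For $t\ge3$, each member of $\Lc_t$ is a union of $c$ sets of this kind. Hence $|\Lc_t|\le W^c$. By Markov's inequality, the round is abandoned with probability at most $0.1$.

\emph{Subsets of $A_j$ are retained.} Let $3\le t\le k$, and let $V\subseteq A_j$ have size $ct$. Partition $V$ uniformly at random into $c$ parts of size $t$. By Lemma~\ref{lem:calm} and a union bound, all $c$ pairs $(S\,|\,V\setminus S)$ are calm with probability at least $1/2$. So such a partition exists. For each of its parts, all terms of $E(S\,|\,V\setminus S)$ are non-negative, and the term $T_j$ is at least $2\tau$. Hence $\wh E(S\,|\,V\setminus S)\ge\tau$. By induction on $t$, unless the round is abandoned, $\Lc_t$ contains every $ct$-subset of $Y\cap A_j$.

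\emph{One retained set reveals $A_j$.} If $p_d=1$, then $|Y\cap A_j|\ge v$ by (B). Otherwise $|Y\cap A_j|$ is binomial with mean at least $2v$, so it is at least $v$ with probability at least $1-e^{-v/4}\ge0.9$. Given this event, choose a uniform $v$-subset $V$ of $Y\cap A_j$ and a uniform $k$-subset $S$ of $V$. By symmetry, $S$ is a uniform $k$-subset of $A_j$. With probability at least $0.89$, it isolates $j$ and $(S\,|\,V\setminus S)$ is calm. Then $\cl(S\,|\,V\setminus S)=A_j$ by Lemma~\ref{lem:closure}.

Altogether, $A_j$ is proposed with probability at least $1-0.1-0.1-0.11>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are three kinds of failure. A call to \Test\ may answer wrongly. A call to \Fit\ on a true block may miss the accuracy of Theorem~\ref{thm:fit}. Finally, a stage $d$ that starts correctly may never propose some block with $d/2<|A_j|\le d$.

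Every call and every round uses fresh randomness. By Lemma~\ref{lem:test}, Theorem~\ref{thm:fit}, Lemma~\ref{lem:search} and \eqref{eq:Q}, the probability of any failure is at most
\[
2Qe^{-L/6}+M2^{-L}\le\delta/2 .
\]
The last inequality holds for large $C_0$, because $\log(Q/L)$ and $\log M$ are $O(k+\log(n/\rho))$.

Suppose that no failure occurs. The first stage starts correctly, since no block has more than $n$ elements. If stage $d$ starts correctly, then at its end $\Bc$ contains all blocks of size greater than $d/2$, contains no false block, and all stored parameters are accurate. So the next stage starts correctly. By induction, the output is $\Bc=\{A_1,\dots,A_m\}$. By \eqref{eq:ej}, every parameter vector has error at most $\eps'$.

The maps $w_i\mapsto F_i$ and $w_0\mapsto\log\pi$ are $1$-Lipschitz. Hence $|\wh F_{ij}-F_{ij}|\le\eps'$ and $|\wh\pi_j-\pi_j|\le2\eps'\pi_j$. For the leaks, \eqref{eq:Z} gives
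\[
\log(1-\ell_i)=\log Z(\{i\})-\sum_{j:i\in A_j}\log(1-\pi_jF_{ij}).
\]
On the event in the proof of Lemma~\ref{lem:sample}, the first term is estimated to within $\xi\le\eps/7$. Each $\pi_jF_{ij}$ is estimated to within $3\eps'\pi_j$, and $\log(1-y)$ is $2$-Lipschitz on $[0,1/2]$. By Lemma~\ref{lem:load}, the total error is at most $\eps/7+6\eps'f^{-2}=\eps$. Since $\exp$ is $1$-Lipschitz on $(-\infty,0]$, we get $|\wh\ell_i-\ell_i|\le\eps$.

Adding the probability $\delta/2$ from Lemma~\ref{lem:sample} proves the recovery claim. The running time was bounded in Section~\ref{sec:algo}, and $N$ exceeds each of $2^k$, $1/\rho$ and $\log(1/\delta)$.
\end{proof}

\subsection{Short proofs of Corollaries~\ref{cor:overlap} and~\ref{cor:random}}
For Corollary~\ref{cor:overlap}, fix $j$ and let $\beta_l=|A_j\cap A_l|/|A_j|$. Then $\sum_l\beta_l\le\Delta$. A uniform $k$-subset of $A_j$ fails to isolate $j$ with probability at most
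\[
\sum_{l\ne j}\beta_l^k\le\eta^{k-1}\Delta\le1/10 .
\]
This estimate plays the role of the overlap condition in~\cite{AJSN16}. So (B) holds, and $C^k\le C^3(10\Delta)^{\log C/\log(1/\eta)}$. The stated bounds follow from $D\le\Delta\le1/(\rho f^2)$.

For Corollary~\ref{cor:random}, Chernoff bounds and a union bound show that with probability $1-o(1)$, for all $j\ne l$,
\[
0.9\,pn\le|A_j|\le1.1\,pn,\qquad|A_j\cap A_l|\le2p^2n+O(\log n).
\]
Thus $D=0$, and we may take $\eta=2.3\,p+O(\log n/(pn))$. In the three cases, for large $n$, this is at most $0.8$, $o(1)$ and $n^{-\alpha/2}$ respectively. Using $m$ as the bound on $\Delta$, the order $k$ is $O(\log n)$, $o(\log n)$ and $O(1)$ respectively. In each case $ck\le0.9\,pn$ for large $n$, so Theorem~\ref{thm:main} applies with $\kappa=C^k$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}
(a) Take one cause with prior $\rho$, and $n=v$ children with leaks $1/4$ and weights $1/2$. Form a second network by changing one weight to $1/2-3\eps$. Both satisfy (P) and (B), with $D=0$. Their laws are at $\ell_1$ distance at most $6\rho\eps$, and each outcome has probability at least $4^{-v}/2$. Their $\chi^2$ divergence, and hence their Kullback--Leibler divergence, is therefore at most $72\cdot4^v\rho^2\eps^2$. An $\eps$-accurate estimator distinguishes the two networks. By Pinsker's inequality, doing so with probability $2/3$ requires $72\cdot4^v\rho^2\eps^2N\ge2/9$.

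(b) We use an example in the spirit of~\cite[Figure 1]{KM98}. Take three causes with prior $1/4$, no leaks, and any number of common children of weight $1/2$. Add two further variables, numbered $1$ and $2$, on which the three causes have
\[
(q_{1j},q_{2j})=(1,\tfrac12),\quad(\tfrac12,\tfrac14),\quad(\tfrac14,1).
\]
Form a second network by exchanging the two entries of each pair. Both satisfy (P), and neither is a relabeling of the other. For every $U$, the multiset $\{q_j(U)\}_{j\in[3]}$ is the same in both. By \eqref{eq:Z} they have the same function $Z$, which determines the law of $x$ by inclusion--exclusion.\qed

\end{document}
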